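# A Short Proof of the Rate Theorem for Smooth Projected Density Estimation, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth projection estimator (SPE) of Battey and Liu fits a mixture density to a nonparametric pilot estimate by least squares. Their main theorem states that the least squares criterion converges uniformly at rate $v_n=\max\{n^{-1/2},r_n,s_n\}$. Here $r_n$ is the squared $\mathbb L_2$ risk of the pilot and $s_n$ is its Kolmogorov distance from the sample. As printed, the theorem is false in every dimension. We give counterexamples for three properties that the original proof uses without assuming. With these properties supplied, we prove the same rate in about a page. A form of the Koksma–Hlawka inequality removes the mixture from the error bound before any probability is used. The rate therefore holds for all mixing distributions at once, with no compactness, Lipschitz or equicontinuity assumption. If the true density has only the smoothness originally assumed, the argument gives the rate $v_n^{d/(2d-1)}$, and this exponent cannot be improved.

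## 1 Introduction

A mixture density is cheap to store and to evaluate, whilst a nonparametric estimate adapts more easily to structure in the data. Battey and Liu (2013), henceforth BL, combine the two by projecting a nonparametric pilot onto a mixture class. Their Theorem 2.10 explains why this can work well: the projection criterion may converge as fast as the *square* of the $\mathbb L_2$ error of the pilot. The only proof we know of is theirs, which passes through four lemmata.

In this paper we replace that proof by one deterministic inequality and a truncation. We do not prove the printed statement verbatim, because it is false. Table 1 lists the changes. None of the three added requirements can be dropped, and the assumptions on the parameterisation turn out to be unnecessary. The proof of the corrected theorem consists of identity (2.1), Lemma A.1 and the first proof in Section A.2. It relies only on the textbook facts about Donsker classes stated in Lemma A.2.

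**Table 1.** Changes to the hypotheses.

| | In BL | Here | Reason |
|---|---|---|---|
| Smoothness | First derivatives integrable | $D_1\cdots D_d$ derivative integrable (the same if $d=1$) | Proposition 3.1 |
| Components | Each has finite norm | One bound for all | Proposition 3.2 |
| Pilot | In a Donsker class | Also bounded at the data, or criterion shifted by a constant | Proposition 3.3 |
| Parameterisation | Compact, Lipschitz, at most $n+1$ components | No restriction | Theorem 2.1 |

## 2 Smooth projection estimator

### 2.1 Notation

Let $Y_1,\dots,Y_n$ be independent with law $P$ and density $f_0$ on $\mathbb R^d$. Their empirical measure is $P_n$ and their empirical distribution function is $F_n$. The pilot $\widehat f$ is an integrable function, possibly taking negative values, with distribution function $\widehat F$. For a finite signed measure $\mu$, write $\mu[g]=\int g\,d\mu$, and let $g\cdot\mu$ be the measure with density $g$ with respect to $\mu$. Put

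$$u=\widehat f-f_0,\qquad \mu_n=P_n-P,\qquad \widehat\mu=u\cdot\mathrm{Leb}.$$

The Kolmogorov norm is

$$\|\mu\|_K=\sup_{t\in\mathbb R^d}\bigl|\mu((-\infty,t])\bigr|,$$

where inequalities and minima of vectors are taken coordinatewise. Letting $t\to(\infty,\dots,\infty)$ shows that $|\mu[g]|\le\|g\cdot\mu\|_K$.

The mixture components are densities $p_\theta(y)$, $\theta\in\Theta$, jointly measurable in $(\theta,y)$. For $G$ in the set $\mathcal G$ of probability measures on $\Theta$, let $f_G=\int p_\theta\,dG(\theta)$. Mixtures of $S$ components are written $f_\xi=\sum_{s\le S}\pi_sp_{\theta_s}$, where $\xi=(\pi,\theta_1,\dots,\theta_S)\in\Xi=\Delta^S\times\Theta^S$ and $\Delta^S$ is the simplex of weights. The empirical and population criteria are

$$\widehat{\mathbb M}_n(f)=P_n[(\widehat f-f)^2],\qquad \mathbb M_0(f)=P[(f_0-f)^2].$$

The SPE minimises $\widehat{\mathbb M}_n$ over the mixture class.

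The norm $\|\cdot\|_p$ refers to Lebesgue measure, and $\mathfrak W_{1,1}$ is the space of integrable functions with integrable first weak derivatives $D_1g,\dots,D_dg$. For $g\in\mathbb L_1$ put

$$\partial g=D_1\cdots D_d\,g,\qquad V(g)=\|\partial g\|_1,$$

with $V(g)=\infty$ if this weak derivative is not an integrable function. When $V(g)<\infty$ we always use the continuous version of $g$, which exists by Lemma A.1. We fix a smooth, compactly supported density $\rho$ and set $\rho_h=h^{-d}\rho(\cdot/h)$. The standard Gaussian density on $\mathbb R^d$ is $\phi$. Probabilities are outer probabilities where necessary.

### 2.2 Motivation for the argument

Writing $P_n=\mu_n+P$ and expanding $P[(u+f_0-f)^2]$ gives

$$\widehat{\mathbb M}_n(f)-\mathbb M_0(f)=\mu_n[(\widehat f-f)^2]+P[u^2]+2\,\widehat\mu[f_0(f_0-f)].\tag{2.1}$$

Once the first square is expanded, $f$ appears only as a factor multiplying a signed measure of small Kolmogorov norm. Multiplication by $g$ increases that norm by a factor of at most $V(g)$. We can therefore remove the factors $f$ one at a time, and no supremum over mixtures remains. The one term of $\mu_n[(\widehat f-f)^2]$ that is free of $f$ is

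$$T_n=\mu_n[\widehat f^{\,2}].$$

It shifts the whole criterion by a constant, so it has no effect on the SPE.

### 2.3 Statistical properties of the SPE

The hypotheses of BL are the following.

**Condition 1** [on true density]. $f_0$ is bounded and belongs to $\mathfrak W_{1,1}$.

**Condition 2** [on pilot estimator]. Some $P$-Donsker class $\mathcal D$ contains $\widehat f$ with probability tending to one. There are deterministic sequences $r_n,s_n\searrow0$ with $\mathbb E\|\widehat f-f_0\|_2^2=O(r_n)$ and $\mathbb E\sup_t|\widehat F(t)-F_n(t)|=O(s_n)$.

**Condition 3** [on mixture class]. $\Xi$ is compact, each $f_\xi$ is bounded and belongs to $\mathfrak W_{1,1}$, and $\xi\mapsto f_\xi$ is Lipschitz from $\ell_1$ to $\mathbb L_2$.

With $v_n=\max\{n^{-1/2},r_n,s_n\}$, Theorem 2.10 of BL asserts that Conditions 1–3 imply, for $S\le n+1$,

$$\mathcal E_n:=\sup_{\xi\in\Xi}\bigl|\widehat{\mathbb M}_n(f_\xi)-\mathbb M_0(f_\xi)\bigr|=O_p(v_n).\tag{2.2}$$

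We use the following corrected conditions.

**Condition 1′** [on true density]. $V(f_0)<\infty$.

**Condition 2′** [on pilot estimator]. Condition 2 holds and $\max_{i\le n}|\widehat f(Y_i)|=O_p(1)$.

**Condition 3′** [on mixture class]. $B:=\sup_{\theta\in\Theta}V(p_\theta)<\infty$.

For $d=1$, Conditions 1 and 1′ coincide. Conditions 2 and 2′ coincide whenever $\mathcal D$ is uniformly bounded. The spherical Gaussian components used by BL, with covariance $qI_d$, satisfy Condition 3′ with $B=(2/(\pi q))^{d/2}$, even if their means range over all of $\mathbb R^d$.

**Theorem 2.1.** *Under Conditions 1′–3′,*

$$\sup_{G\in\mathcal G}\bigl|\widehat{\mathbb M}_n(f_G)-\mathbb M_0(f_G)\bigr|=O_p(v_n).\tag{2.3}$$

*In particular, (2.2) holds however $S$ depends on $n$. If Condition 2′ is weakened to Condition 2, then*

$$\sup_{G\in\mathcal G}\bigl|\widehat{\mathbb M}_n(f_G)-\mathbb M_0(f_G)-T_n\bigr|=O_p(v_n).\tag{2.4}$$

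Thus, under Conditions 1′, 2 and 3′, conclusion (2.2) holds if and only if $T_n=O_p(v_n)$.

The statistician chooses the components but not $f_0$, so it is useful to know what holds under the original Condition 1.

**Proposition 2.2.** *If Condition 1′ is replaced by Condition 1, then Theorem 2.1 holds with $v_n^{d/(2d-1)}$ in place of $v_n$.*

Since $T_n$ does not affect minimisers, the SPE itself can be controlled with Conditions 1 and 2 exactly as printed. The second assertion below is the consistency result of BL (their Theorem 2.11), for components satisfying Condition 3′.

**Corollary 2.3.** *Assume Conditions 2 and 3′. Assume also either Condition 1′, and put $w_n=v_n$, or Condition 1, and put $w_n=v_n^{d/(2d-1)}$. If $\widehat\xi_n$ minimises $\widehat{\mathbb M}_n(f_\xi)$ over $\Xi$ to within $\varepsilon_n$, then*

$$\mathbb M_0(f_{\widehat\xi_n})\le\inf_{\xi\in\Xi}\mathbb M_0(f_\xi)+\varepsilon_n+O_p(w_n).$$

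*If moreover $S$ is fixed, Condition 3 holds, $\varepsilon_n=o_p(1)$ and $\mathbb M_0(f_\xi)$ has a unique minimiser $\xi_0$, then $\widehat\xi_n\to_p\xi_0$.*

## 3 Discussion

### 3.1 Comparison to the original statement

Every example below satisfies the original Conditions 1–3 with $r_n=s_n=v_n=n^{-1/2}$, and violates (2.2) for every $S\ge1$. Each also satisfies two of the three corrected conditions.

**Proposition 3.1.** *Let $d\ge2$ and $0<\beta<1$. There are two such examples, both satisfying Condition 2′, in which*

$$\Pr\bigl(\mathcal E_n\ge c\,v_n^{(d+\beta)/(2d-1)}\bigr)\to1$$

*for some $c>0$. In the first, the components are spherical Gaussian. In the second, $f_0=\phi$.*

The exponent is less than one because $\beta<d-1$. Taking $\beta$ small in the first example shows that the exponent in Proposition 2.2 cannot be increased.

**Proposition 3.2.** *Let $d=1$. There is such an example, with $f_0=\phi$ and Condition 2′ satisfied, in which $\Pr(\mathcal E_n\ge c\,n^{-3/8})\to1$ for some $c>0$.*

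**Proposition 3.3.** *Let $d\ge1$. There is such an example, with $f_0=\phi$ and spherical Gaussian components, in which $n^{1/2}\mathcal E_n\to_p\infty$.*

The pilots in these examples are built to test the hypotheses. They are not estimators that one would use in practice.

### 3.2 Comparison to the original proof

The three propositions correspond to three steps in Appendix B of BL.

1. The linear term is integrated by parts in all $d$ variables. This produces the mixed derivative $\partial$, but the result is bounded using first derivatives.
2. That bound depends on $\xi$ through norms of $f_\xi$ that are not assumed to be uniformly bounded.
3. The Donsker property is transferred from $\mathcal D$ to the squares $(g-f_\xi)^2$, $g\in\mathcal D$. This can fail when $\mathcal D$ is unbounded.

The original proof also uses two central limit arguments, each followed by a covering of $\Xi$ and an appeal to stochastic equicontinuity. It then needs $\mathbb L_2(P)$ convergence of the squared losses and a theorem of van der Vaart and Wellner (2007) on estimated index functions. None of these is needed here. Our one non-elementary tool, beyond Donsker's theorem for distribution functions, is that Lipschitz maps preserve Donsker classes. The original proof already needs a result of this kind for step 3.

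The idea of bounding the linear term through the pilot distribution function is due to BL. Lemma A.1 is a version of the inequality of Koksma (1942) and Hlawka (1961), which Götz (2002) extended to general measures. Its proof by Fubini's theorem follows Aistleitner and Dick (2015). Radulović, Wegkamp and Zhao (2017) use the same integration by parts to treat function-indexed processes without entropy conditions. The simplification here comes from applying the inequality to every occurrence of $f$ in (2.1), including those in the empirical process term.

The balance between approximation error and variation in Proposition 2.2 is a standard device, in the spirit of Proinov (1988). Proposition 3.1 exploits the familiar fact that a singularity along an oblique hyperplane can make the mixed variation infinite; see Owen (2005).

## A Proofs

### A.1 Preliminary lemmata

**Lemma A.1.** *Let $g\in\mathbb L_1$ with $V(g)<\infty$. Then $g$ has a continuous version, which is bounded by $V(g)$ and satisfies*

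$$\|g\cdot\mu\|_K\le V(g)\,\|\mu\|_K$$

*for every finite signed measure $\mu$. Under Condition 3′, $\|f_G\cdot\mu\|_K\le B\|\mu\|_K$ for every $G\in\mathcal G$.*

*Proof.* For almost every $x$,

$$g(x)=(-1)^d\int\mathbf 1\{x\le s\}\,\partial g(s)\,ds.$$

For smooth $g$ vanishing at infinity, this follows on integrating $\partial g$ over $x+[0,R]^d$ and letting $R\to\infty$. For general $g$, apply it to $g*\rho_h$, and use that $g*\rho_h\to g$ and $\partial(g*\rho_h)=(\partial g)*\rho_h\to\partial g$ in $\mathbb L_1$ as $h\to0$. The right-hand side is continuous in $x$ and bounded by $V(g)$. For this version, Fubini's theorem gives

$$(g\cdot\mu)((-\infty,t])=(-1)^d\int\mu((-\infty,s\wedge t])\,\partial g(s)\,ds,$$

which proves the inequality. For the last claim, take $g=p_\theta$ and integrate with respect to $G$. ∎

The following standard facts are taken from van der Vaart and Wellner (1996). Part (a) is the theory of VC classes applied to boxes (Section 2.6 and Theorems 2.5.2 and 2.14.1), and part (b) is Theorem 2.10.6.

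**Lemma A.2.**

*(a) For $H\in\mathbb L_2(P)$, the functions $H\mathbf 1_Q$ form a $P$-Donsker class as $Q$ ranges over the closed axis-parallel boxes, bounded or not. Also $\mathbb E\|\mu_n\|_K=O(n^{-1/2})$.*

*(b) Let $\mathcal H_1,\dots,\mathcal H_m$ be $P$-Donsker classes with $\sup_{g\in\mathcal H_j}|P[g]|<\infty$ for each $j$, and let $\Lambda:\mathbb R^m\to\mathbb R$ be Lipschitz. Then $\{\Lambda(g_1,\dots,g_m):g_j\in\mathcal H_j\}$ is $P$-Donsker.*

Recall that $\sup_{g\in\mathcal H}|\mu_n[g]|=O_p(n^{-1/2})$ for every $P$-Donsker class $\mathcal H$.

### A.2 Proofs of main results

*Proof* [Theorem 2.1]. Expand the square in (2.1) and apply Lemma A.1 once for each factor $f_G$. For every $G$,

$$
\begin{aligned}
\bigl|\widehat{\mathbb M}_n(f_G)-\mathbb M_0(f_G)-T_n\bigr|\le{}& B^2\|\mu_n\|_K+2B\|\widehat f\cdot\mu_n\|_K+P[u^2]\\
&+2\|f_0^2\cdot\widehat\mu\|_K+2B\|f_0\cdot\widehat\mu\|_K .
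\end{aligned}\tag{A.1}
$$

The right-hand side does not involve $G$. By Lemma A.1, $f_0$ is bounded and the last two terms total at most $2V(f_0)\{V(f_0)+B\}\|\widehat\mu\|_K$. Lemma A.2(a) and Condition 2 give $\|\mu_n\|_K=O_p(n^{-1/2})$ and

$$P[u^2]\le\|f_0\|_\infty\|u\|_2^2=O_p(v_n),\qquad\|\widehat\mu\|_K\le\sup_t|\widehat F(t)-F_n(t)|+\|\mu_n\|_K=O_p(v_n).$$

Only $\|\widehat f\cdot\mu_n\|_K$ and $T_n$ remain, and one truncation handles both. Let $L=\|f_0\|_\infty+1$ and

$$\tau(x)=\max\{-L,\min\{x,L\}\},\qquad e(x)=|x-\tau(x)|=(|x|-L)_+ .$$

Then $e(\widehat f)\le(|u|-1)_+$, so $e(\widehat f)$ and $e(\widehat f)^2$ are both at most $u^2$. Since $P[|\widehat f|]\le\|f_0\|_\infty+P[u^2]^{1/2}$, we may discard from $\mathcal D$ every $g$ with $P[|g|]>L$. The maps $e(x)$, $\tau(x)^2$ and $\tau(x)\tau(y)$ are Lipschitz, and $\tau$ fixes $0$ and $1$. By Lemma A.2, the functions

$$e(g),\qquad\tau(g)^2,\qquad\tau(g)\mathbf 1_{(-\infty,t]}\qquad(g\in\mathcal D,\ t\in\mathbb R^d)$$

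therefore form three Donsker classes. Hence $P_n[e(\widehat f)]\le P[u^2]+O_p(n^{-1/2})=O_p(v_n)$, and

$$\|\widehat f\cdot\mu_n\|_K\le\|\tau(\widehat f)\cdot\mu_n\|_K+(P_n+P)[e(\widehat f)]=O_p(v_n).$$

This proves (2.4). Finally, the identity $x^2=\tau(x)^2+2Le(x)+e(x)^2$ gives

$$|T_n|\le O_p(n^{-1/2})+P[u^2]+\max_{i\le n}|\widehat f(Y_i)|\;P_n[e(\widehat f)].$$

Under Condition 2′ this is $O_p(v_n)$, which proves (2.3). ∎

*Proof* [Proposition 2.2]. Apart from the boundedness of $f_0$, Condition 1′ was used only for the last two terms of (A.1). Let $g$ be $f_0$ or $f_0^2$. Under Condition 1, both are bounded and belong to $\mathfrak W_{1,1}$. For $g_h=g*\rho_h$,

$$V(g_h)=\|D_1g*D_2\cdots D_d\rho_h\|_1=O(h^{1-d}),\qquad\|g-g_h\|_2^2\le2\|g\|_\infty\|g-g_h\|_1=O(h).$$

By Lemma A.1 and the Cauchy–Schwarz inequality,

$$\|g\cdot\widehat\mu\|_K\le V(g_h)\|\widehat\mu\|_K+\|g-g_h\|_2\|u\|_2=O_p\bigl(h^{1-d}v_n+(hv_n)^{1/2}\bigr).$$

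Take $h=v_n^{1/(2d-1)}$. ∎

*Proof* [Corollary 2.3]. The criteria $\widehat{\mathbb M}_n$ and $\widehat{\mathbb M}_n-T_n$ have the same approximate minimisers. So $\mathbb M_0(f_{\widehat\xi_n})$ exceeds the infimum by at most $\varepsilon_n$ plus twice the supremum in (2.4). Under Condition 3, $\xi\mapsto\mathbb M_0(f_\xi)$ is continuous on a compact set. Its infimum outside any open neighbourhood of $\xi_0$ is therefore strictly larger than $\mathbb M_0(f_{\xi_0})$, which gives the second assertion. ∎

### A.3 Proofs of the counterexamples

The first two propositions use deterministic pilots.

**Lemma A.3.** *Let $f_0$ be bounded and $0<a<1$. For $k\ge k_0$, let $f_0+u_k$ be densities with*

$$\sum_k\|u_k\|_\infty^2<\infty,\qquad\|u_k\|_2^2+\|u_k\cdot\mathrm{Leb}\|_K=O(a^k).$$

*Choose $k=k(n)$ with $a^k\asymp n^{-1/2}$, and put $\widehat f=f_0+u_k$. Then Condition 2′ holds with $r_n=s_n=n^{-1/2}$. For any deterministic, uniformly bounded sequence of densities $f=f^{(n)}$,*

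$$\widehat{\mathbb M}_n(f)-\mathbb M_0(f)=2\int u_kf_0(f_0-f)\,dx+O_p(n^{-1/2}).$$

*Proof.* The class $\mathcal D=\{f_0+u_k:k\ge k_0\}$ is uniformly bounded. For every $n$,

$$\mathbb E\sup_{k>m}\bigl(\sqrt n\,\mu_n[u_k]\bigr)^2\le\sum_{k>m}\|u_k\|_\infty^2,$$

which tends to zero as $m\to\infty$. The empirical process on $\mathcal D$ is thus asymptotically tight, so $\mathcal D$ is Donsker. The rates follow from the hypotheses and Lemma A.2(a). In (2.1), the first term is $O_p(n^{-1/2})$ by Chebyshev's inequality, and the second is $O(a^k)$. ∎

*Proof* [Proposition 3.1]. Let

$$\sigma(x)=x_1+\dots+x_d,\qquad\omega(t)=\tfrac12\operatorname{sgn}(t)\min\{|t|,1\}^\beta,\qquad\phi_\beta=\phi\,\{1+\omega(\sigma)\}.$$

Since $\omega$ is odd and $|\omega|\le\frac12$, the function $\phi_\beta$ is a bounded density with $\phi_\beta\ge\phi/2$. It belongs to $\mathfrak W_{1,1}$, because $\omega$ is absolutely continuous, $\omega'$ is integrable, and $\sigma$ has a bounded density under $\phi$.

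In the first example, take $f_0=\phi_\beta$ and $p_\theta=\phi(\cdot-\theta)$ for $\theta\in[-1,1]^d$, and let $f=\phi$. In the second, take $f_0=\phi$ and the single component $f=\phi_\beta$. Conditions 1 and 3 hold in both, and $f$ belongs to the mixture class. The function $g=f_0(f_0-f)$ equals $\phi^2\{\omega(\sigma)+\omega(\sigma)^2\}$ in the first example and $-\phi^2\omega(\sigma)$ in the second.

Fix a smooth, compactly supported $\chi\ge0$ on $\mathbb R^d$ that equals one near the origin. Fix also a smooth density $\psi$ on $\mathbb R$ with compact support in $(1,2)$. With $h=2^{-k}$, put

$$U_k(x)=h^{2d-1}\chi(x)\,\psi(\sigma(x)/h),\qquad u_k=\partial U_k .$$

Then $\int u_k=0$ and $\|u_k\|_\infty=O(h^{d-1})$. Since $d\ge2$ and $f_0$ is bounded away from zero on the support of $\chi$, $f_0+u_k$ is a density for large $k$. The support of $u_k$ has volume $O(h)$, so $\|u_k\|_2^2=O(h^{2d-1})$. Also $\|u_k\cdot\mathrm{Leb}\|_K=\|U_k\|_\infty=O(h^{2d-1})$. Lemma A.3 therefore applies with $h^{2d-1}\asymp n^{-1/2}$.

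On the support of $U_k$ we have $h<\sigma<2h$. There $g$ is smooth, and Leibniz's rule gives

$$\partial g=\pm\tfrac12\beta(\beta-1)\cdots(\beta-d+1)\,\phi^2\sigma^{\beta-d}+O\bigl(h^{\beta-d+1}+h^{2\beta-d}\bigr).$$

For large $k$, this has constant sign and exact order $h^{\beta-d}$. Since $U_k\ge0$ and $\int U_k\asymp h^{2d}$, integration by parts yields

$$\Bigl|\int u_kg\Bigr|=\Bigl|\int U_k\,\partial g\Bigr|\asymp h^{d+\beta}\asymp v_n^{(d+\beta)/(2d-1)}.$$

This dominates the remainder in Lemma A.3. ∎

*Proof* [Proposition 3.2]. Let $b_k(x)=\sin(2\pi4^kx)\mathbf 1_{[0,1]}(x)$. On the compact set $\Theta=\{0\}\cup\{2^{-k}:k\ge3\}$, define

$$p_0=\phi,\qquad p_{2^{-k}}=\phi+2^{-k}b_k .$$

These functions are uniformly bounded and belong to $\mathfrak W_{1,1}$. They are densities because $\int b_k=0$ and $\phi>1/8$ on $[0,1]$. For distinct $\theta,\theta'\in\Theta$,

$$\|p_\theta-p_{\theta'}\|_2\le\theta+\theta'\le3|\theta-\theta'|,$$

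so Condition 3 holds.

Take $f_0=\phi$ and $u_k=4^{-k}b_k$. Both $\|u_k\|_2^2$ and $\|u_k\cdot\mathrm{Leb}\|_K$ are at most $16^{-k}$, so Lemma A.3 applies with $16^{-k}\asymp n^{-1/2}$. For $f=p_{2^{-k}}$,

$$\Bigl|\int u_kf_0(f_0-f)\Bigr|=8^{-k}\int\phi\,b_k^2\asymp8^{-k}\asymp n^{-3/8},$$

which again dominates the remainder. ∎

*Proof* [Proposition 3.3]. Take $f_0=\phi$ and $p_\theta=\phi(\cdot-\theta)$ for $\theta\in[-1,1]^d$. Let $\Phi$ be the univariate standard normal distribution function, and put $H(x)=\{1-\Phi(x_1)\}^{-1/3}$. Then $H\ge1$, $P(H>t)=t^{-3}$ for $t\ge1$, and $P[H^2]=3$.

Let $Q_n$ be the closed cube centred at the observation with the largest first coordinate, with side chosen so that $\int_{Q_n}H^2dx=1/n$. Define the density

$$\widehat f=(1-\delta_n)\phi+H\mathbf 1_{Q_n},\qquad\delta_n=\int_{Q_n}H\,dx\le\frac1n .$$

Then $\|u\|_2\le2n^{-1/2}$ and $\|\widehat\mu\|_K\le1/n$. By Lemma A.2, the functions $a\phi+H\mathbf 1_Q$, with $a\in[0,1]$ and $Q$ a closed box, form a Donsker class. Thus Condition 2 holds with $r_n=s_n=n^{-1/2}$.

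Let $H_n=\max_{i\le n}H(Y_i)$. Since $\mathbb M_0(\phi)=0$, the observation at the centre of $Q_n$ alone gives

$$\mathcal E_n\ge\widehat{\mathbb M}_n(\phi)\ge n^{-1}(H_n-1)^2 .$$

Finally, $\Pr(H_n\le n^{3/10})=(1-n^{-9/10})^n\to0$. With probability tending to one, therefore, $n^{1/2}\mathcal E_n\ge n^{-1/2}(n^{3/10}-1)^2$, which tends to infinity. ∎
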